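\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem*{exam}{Example}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\SOLVE}{\mathrm{SOLVE}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Separated Independent Distributions on an AND-OR Tree of Arbitrary Height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an AND-OR tree whose leaves take independent random values, with probabilities other than 0 and 1. Shigemizu, Suzuki and Usami (2018) proved that at height 2 some depth-first directional algorithm is optimal. They asked for a class of non-identical distributions with the same property at greater heights. We prove their conclusion for trees of every height and shape, with arbitrary positive leaf costs, under a condition that we call separation: certain intervals attached to sibling nodes must not overlap. The condition always holds at height 2, it covers Tarsi's theorem, and it can be tested with $O(n\log n)$ arithmetic operations for $n$ leaves. On every tree it holds on a nonempty open set of distributions. It is also necessary when the sibling cost-to-probability ratios are tied in the top two levels. In general, with rational leaf costs as part of the input, deciding whether a depth-first algorithm is optimal is coNP-hard at height 3. The main tool is a lower bound that replaces a subtree by one leaf of random cost.

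\vspace{\baselineskip}

MSC[2020] 68T20; 68W40; 68Q17
\end{abstract}

\section{Introduction}

An algorithm evaluates an AND-OR tree by probing leaves until the value of the root is determined. It is \emph{depth-first} if it finishes each subtree that it has entered before probing elsewhere. It is \emph{directional} if its probes always follow one fixed order of the leaves. Under an \emph{independent distribution} (ID) on the leaf values, the best depth-first algorithm is found by sorting. We ask when this algorithm is \emph{optimal}, that is, has the least expected cost among all algorithms. Throughout, leaf probabilities lie strictly between 0 and 1.

Tarsi \cite{Ta83} proved optimality for balanced trees with unit costs under an independent and identical distribution (IID). Here \emph{balanced} means that all leaves have the same depth and that nodes of equal depth have equally many children. The main theorem of Shigemizu, Suzuki and Usami \cite{SSU18} gives optimality for every ID on a tree of height 2 with unit costs. The height 2 result with arbitrary costs appears in Boros and \"Unl\"uyurt \cite{BU00} and in Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}. These two papers also treat height 3 with identical leaves. For general IDs the result fails on the complete binary tree of height 3 \cite{Su17}. The survey \cite{Un25} describes the wider subject.

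The paper \cite{SSU18} ends with a problem. On complete binary trees of height at least 3, find a class of IDs, larger than the class of IIDs, on which a depth-first directional algorithm is optimal. Some examples follow from the Twins Lemma of \cite{GHJM06}, which allows sibling leaves with equal cost-to-probability ratios to be merged. However, for a fixed tree of height at least 3 with fixed costs, all these results require exact equalities between parameters. They therefore cover a set of IDs of measure zero.

We give a condition that consists of inequalities only. Each node receives an interval, computed from the bottom up. An ID is \emph{separated} if the intervals of siblings follow one another without overlapping. Our main result, Theorem~\ref{theo:main}, says that for a separated ID on any AND-OR tree, a depth-first directional algorithm is optimal. In the first three rows of Table~\ref{table:1} every interval is a single point, so these rows are special cases.

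\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Tree & Distribution & Costs & Source\\
\hline\hline
height 2 & any ID & any & \cite{BU00,GHJM06}; \cite{SSU18} (unit costs)\\
height 3 & IID & unit & \cite{BU00,GHJM06}\\
balanced & IID & unit & \cite{Ta83}\\
\hline
any & separated ID & any & Theorem~\ref{theo:main}\\
\hline
\end{tabular}
\caption{Cases in which a depth-first directional algorithm is optimal}
\label{table:1}
\end{table}

Three further results describe the reach of the condition.
\begin{itemize}
\item For every tree, all positive costs and every left-to-right order, the separated IDs contain a nonempty open set (Theorem~\ref{theo:open}). This solves the problem of \cite{SSU18} with a class of full dimension.
\item If sibling ratios are tied in the top two levels, separation is necessary as well as sufficient (Theorem~\ref{theo:converse}).
\item With rational leaf costs, recognizing all instances that have an optimal depth-first algorithm is coNP-hard at height 3 (Theorem~\ref{theo:hard}). Thus no polynomial-time condition is exact in general, unless $\mathrm{P}=\mathrm{NP}$.
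\end{itemize}

Our strategy is to reduce every height to height 2, where we use the known theorem. We couple a 0-input and a 1-input of a subtree, and charge all work in that subtree to the first probe that distinguishes them. The subtree then behaves as one leaf whose cost is random but known in advance. This works inside any Boolean function (Theorem~\ref{theo:subst}).

The method has several precedents. When the random cost is constant, the bound for one subtree is the inequality of O'Donnell, Saks, Schramm and Servedio \cite{OSSS05}, who also noted its tightness for compositions of AND and OR. Running an algorithm on two inputs until they differ is the idea behind sabotage complexity \cite{BK18} and conflict complexity \cite{GLSS19}. Replacing a search process by a random charge goes back to Weber \cite{We92}.

Section~\ref{section:prelim} defines separation. Section~\ref{section:results} contains the theorems and their proofs. Section~\ref{section:remarks} explains the role of height 2 and lists open questions.

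\section{Preliminaries}\label{section:prelim}

In an AND-OR tree $T$, every internal node has at least two children, and the labels AND and OR alternate along each path. Leaves may have different depths. Each leaf $x$ has a cost $c(x)>0$. An algorithm is a deterministic decision tree that computes the root on every input and never repeats a probe. Its expected cost under an ID $d$ is $\cost(A,d)$. Zero-error randomized algorithms are mixtures of these, so they are no better.

The \emph{deciding value} of a gate is 0 for AND and 1 for OR. Fix a left-to-right order of the children of every gate. For a gate $v$ and a child $u$ of $v$, we use the following notation.
\begin{itemize}
\item $\alpha(u)$ is the probability that $u$ has the deciding value of $v$.
\item $\beta(v)$ is the probability that $v$ has its own deciding value.
\item $r(u)$ is the product of $1-\alpha(u')$ over the siblings $u'$ to the left of $u$.
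\end{itemize}

Following Tarsi, we write $\SOLVE$ for the depth-first directional algorithm that evaluates the children of each gate from left to right, until one has the deciding value or none is left. Let $C(v)$ be its expected cost on the subtree of $v$. Then $C(x)=c(x)$ for a leaf, and for a gate
\begin{equation}\label{eq:rec}
C(v)=\sum_u r(u)C(u),\qquad \beta(v)=\sum_u r(u)\alpha(u),
\end{equation}
where $u$ runs over the children of $v$.

The \emph{ratio} of $u$ is $\rho(u)=C(u)/\alpha(u)$. Exchanging $u$ with its next sibling $u'$ lowers $C(v)$ by
\begin{equation}\label{eq:swap}
r(u)\alpha(u)\alpha(u')\bigl(\rho(u)-\rho(u')\bigr).
\end{equation}
The order is \emph{greedy} if $\rho$ is nondecreasing along every list of siblings. A greedy order is obtained by sorting from the bottom up, and by \eqref{eq:swap} the values of $C$ do not depend on how ties are broken. We use the following known facts.

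\begin{lemm}\label{lemm:known}
Suppose that the order is greedy.
\begin{enumerate}
\item $\SOLVE$ has the least cost among depth-first algorithms \cite{GHJM06}.
\item If the height is at most 2, then $\SOLVE$ is optimal \cite{BU00,GHJM06}.
\end{enumerate}
\end{lemm}

\begin{defi}
For a leaf $x$ below a node $v$, define its \emph{weight} $w_v(x)$ and its \emph{price} $\kappa_v(x)$ by
\[
w_x(x)=1,\qquad w_v(x)=\frac{\alpha(u)}{\beta(v)}\,w_u(x),\qquad
\kappa_v(x)=\frac{c(x)}{w_v(x)},
\]
where $u$ is the child of $v$ on the path to $x$. Let $\lo(v)$ and $\hi(v)$ be the least and the greatest value of $\kappa_v$. The node $v$ is \emph{sorted} if $\kappa_v$ is nondecreasing from left to right. It is \emph{flat} if $\kappa_v$ is constant.
\end{defi}

Thus $\lo(x)=\hi(x)=c(x)$ for a leaf, and for a gate
\begin{equation}\label{eq:lohi}
\lo(v)=\beta(v)\min_u\frac{\lo(u)}{\alpha(u)},\qquad
\hi(v)=\beta(v)\max_u\frac{\hi(u)}{\alpha(u)}.
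\end{equation}

\begin{defi}
If $v$ is a gate of depth 1, with children $u$, put
\[
I(v)=\left[\frac{\sum_u r(u)\lo(u)}{\alpha(v)},\ \frac{\sum_u r(u)\hi(u)}{\alpha(v)}\right].
\]
For every other node $v$ except the root, put
\[
I(v)=\left[\frac{\lo(v)}{\alpha(v)},\ \frac{\hi(v)}{\alpha(v)}\right].
\]
The ID is \emph{separated} for the given order and costs if
\[
\max I(v)\le\min I(v')
\]
whenever $v'$ is the next sibling of $v$.
\end{defi}

\begin{lemm}\label{lemm:basic}
\begin{enumerate}
\item The ratio $\rho(v)$ lies in $I(v)$. It lies in the interior unless $I(v)$ is a point.
\item A gate is flat if and only if its children are flat and have equal ratios.
\item If the ID is separated, every node except possibly the root is sorted. If the root is sorted, the ID is separated.
\item If every node of depth 2 is flat, the ID is separated for every greedy order.
\item For a tree with $n$ leaves, $O(n\log n)$ arithmetic operations and comparisons suffice to find an order for which the ID is separated, or to see that there is none.
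\end{enumerate}
\end{lemm}

\begin{proof}
On the leaves below a child $u$ of $v$ we have $\kappa_v=(\beta(v)/\alpha(u))\kappa_u$. By \eqref{eq:rec} and induction, $C(v)$ is an average of the prices $\kappa_v(x)$ with positive coefficients. So either $\lo(v)=C(v)=\hi(v)$ or $\lo(v)<C(v)<\hi(v)$. This gives assertions 1 and 2. For a gate of depth 1, assertion 1 follows by applying this to its children and summing.

A gate is sorted if and only if its children are sorted and $\hi(u)/\alpha(u)\le\lo(u')/\alpha(u')$ for consecutive children $u,u'$. Moreover, \eqref{eq:rec} and \eqref{eq:lohi} show that $I(v)\subseteq[\lo(v)/\alpha(v),\hi(v)/\alpha(v)]$ at depth 1. This gives assertion 3. In assertion 4, every interval $I(v)$ is the point $\rho(v)$.

By assertion 1, an order for which the ID is separated is greedy, and siblings of equal ratio then have the same one-point interval. Exchanging such siblings changes no interval. Hence it suffices to compute one greedy order and test it using \eqref{eq:lohi}.
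\end{proof}

\begin{exam}
Take the complete binary tree of height 3 with an AND root and unit costs. Let the probabilities of value 0 at the leaves be, from left to right,
\[
\tfrac13,\ \tfrac14,\ \tfrac23,\ \tfrac12,\ \tfrac15,\ \tfrac16,\ \tfrac12,\ \tfrac13 .
\]
The intervals of the leaves are the reciprocals of these numbers. At depth 2 the intervals are $[3,4]$, $[\frac{15}2,10]$ on the left and $[\frac52,3]$, $[4,6]$ on the right. At depth 1 they are $[\frac{51}{10},\frac{34}5]$ and $[\frac{19}2,12]$. This ID and all nearby IDs are separated, although no two siblings have equal ratios.
\end{exam}

\section{Results}\label{section:results}

\subsection{The main theorem}

\begin{theo}\label{theo:main}
Let $T$ be an AND-OR tree of any height and shape, with positive leaf costs. Let $d$ be an ID with all leaf probabilities in $(0,1)$. If $d$ is separated for some order, then the depth-first directional algorithm $\SOLVE$ for that order is optimal among all algorithms.
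\end{theo}

The proof needs two lemmas and a substitution theorem. For each node $v$ we construct a random pair $(X_v^0,X_v^1)$ of assignments to the leaves below $v$. For a leaf, the pair is $(0,1)$.

For a gate $v$ with deciding value $b$, take independent pairs for its children. Independently of them, choose a nonempty set $J$ of children with probability
\[
\frac1{\beta(v)}\prod_{u\in J}\alpha(u)\prod_{u\notin J}(1-\alpha(u)).
\]
The assignment $X_v^{1-b}$ uses $X_u^{1-b}$ for every child $u$. The assignment $X_v^b$ uses $X_u^b$ for $u\in J$ and $X_u^{1-b}$ for $u\notin J$.

By induction, $X_v^a$ has the distribution $d$ conditioned on $v$ having value $a$, and $X_v^0\le X_v^1$ at every leaf. Let $D_v$ be the set of leaves at which the two assignments differ. It is nonempty, and $D_v=\bigcup_{u\in J}D_u$ for a gate. The \emph{random cost} of $v$ is
\[
W_v=\min_{x\in D_v}\kappa_v(x)\ \in\ [\lo(v),\hi(v)].
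\]

For a partial assignment $\sigma$, let $d(\sigma)$ be its probability and let $\sigma_u$ be its restriction to the leaves below $u$. Let $E_u(\sigma)$ be the event that both $X_u^0$ and $X_u^1$ extend $\sigma_u$. If the parent of $u$ has deciding value $b$, we call $\sigma$ \emph{neutral at $u$} when
\[
\Pr[E_u(\sigma)]=\Pr[X_u^b\text{ extends }\sigma_u].
\]
This holds, in particular, if $\sigma_u$ is empty or forces $u$ to have value $1-b$.

The \emph{side nodes} of a leaf $x$ in the subtree of $v$ are the siblings of the nodes on the path from $x$ to $v$, with $v$ excluded. Their subtrees partition the leaves below $v$ other than $x$.

\begin{lemm}\label{lemm:key}
Let $x$ be a leaf below $v$, and let $\sigma$ assign values to some of the other leaves below $v$. Then
\[
\Pr[E_v(\sigma)\text{ and }x\in D_v]\le w_v(x)\,d(\sigma).
\]
Equality holds if and only if $\sigma$ is neutral at every side node of $x$.
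\end{lemm}

\begin{proof}
The case $v=x$ is trivial. Otherwise, let $u_0$ be the child of $v$ on the path to $x$. Then $x\in D_v$ if and only if $u_0\in J$ and $x\in D_{u_0}$. The event $u_0\in J$ has probability $\alpha(u_0)/\beta(v)$. Given this event, the other children $u$ belong to $J$ independently, each with probability $\alpha(u)$. Repeating this down the path, we find that the left-hand side equals
\[
w_v(x)\prod_{u}\Bigl((1-\alpha(u))\Pr[X_u^{1-b}\text{ extends }\sigma_u]+\alpha(u)\Pr[E_u(\sigma)]\Bigr).
\]
Here $u$ runs over the side nodes, and $b$ is the deciding value of the parent of $u$.

We have $\Pr[E_u(\sigma)]\le\Pr[X_u^b\text{ extends }\sigma_u]$. Hence the factor of $u$ is at most $d(\sigma_u)$, with equality exactly when $\sigma$ is neutral at $u$. The numbers $d(\sigma_u)$ are positive, and their product is $d(\sigma)$.
\end{proof}

Let $B$ be a decision tree on the leaves below $v$. It may stop before the value of $v$ is known. Its runs on $X_v^0$ and $X_v^1$ agree until it probes a leaf of $D_v$. So the event $H$ that it probes such a leaf is the same for both runs.

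\begin{lemm}\label{lemm:charge}
For every such $B$, we have $\cost(B,d)\ge\E[W_v\mathbf 1_H]$. If $v$ is sorted, then $\E[W_v]=C(v)$.
\end{lemm}

\begin{proof}
Let $(\sigma,x)$ run over the pairs such that $B$ probes $x$ at history $\sigma$. By Lemma~\ref{lemm:key},
\begin{equation}\label{eq:charge}
\cost(B,d)=\sum_{(\sigma,x)}c(x)\,d(\sigma)\ge
\sum_{(\sigma,x)}\kappa_v(x)\Pr[E_v(\sigma)\text{ and }x\in D_v].
\end{equation}
The event in the last sum says that $x$, probed at history $\sigma$, is the first leaf of $D_v$ that $B$ probes. These events partition $H$, and on each of them $\kappa_v(x)\ge W_v$. This proves the inequality.

Now let $B$ be $\SOLVE$. When it probes $x$, each side node is either untouched or known not to have the deciding value of its parent. Thus \eqref{eq:charge} is an equality.

Next, $\SOLVE$ always probes the leftmost leaf of $D_v$. Indeed, the children to the left of the first member of $J$ receive the same assignment in both runs, and none of them has the deciding value. So $\SOLVE$ enters the first member of $J$, and induction applies. If $v$ is sorted, this leftmost leaf has price $W_v$. The right-hand side of \eqref{eq:charge} is then $\E[W_v]$.
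\end{proof}

Let $F$ be any Boolean function of $m$ variables. Let $T_1,\dots,T_m$ be AND-OR trees on disjoint sets of leaves, with roots $v_1,\dots,v_m$, and let $d$ be an ID on all their leaves. A tree may be a single leaf. Let $Z_1,\dots,Z_m$ be independent bits, with $Z_j$ distributed as the value of $v_j$. We write $\opt_F(t_1,\dots,t_m)$ for the least expected cost of evaluating $F(Z_1,\dots,Z_m)$ when reading $Z_j$ costs $t_j$.

\begin{theo}\label{theo:subst}
\begin{enumerate}
\item Every algorithm $A$ for $F(T_1,\dots,T_m)$ satisfies
\[
\cost(A,d)\ge\E\bigl[\opt_F(W_{v_1},\dots,W_{v_m})\bigr],
\]
where the random costs are independent.
\item Suppose that each $v_j$ is sorted, and that one algorithm $A_0$ for $F$ is optimal for every cost vector in $\prod_j[\lo(v_j),\hi(v_j)]$. Then it is optimal for $F(T_1,\dots,T_m)$ to run $A_0$ and answer each of its queries by $\SOLVE$.
\end{enumerate}
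\end{theo}

\begin{proof}
Draw all the pairs $(X_{v_j}^0,X_{v_j}^1)$ and all the bits $Z_j$ independently, and give $T_j$ the assignment $X_{v_j}^{Z_j}$. The resulting input has distribution $d$. Let $H_j$ be the event that $A$ probes a leaf of $D_{v_j}$ on this input.

First fix the pairs and bits of all trees except $T_j$. Then $A$ acts as a decision tree on the leaves of $T_j$, and $H_j$ is the event $H$ of Lemma~\ref{lemm:charge}. Applying that lemma, averaging, and summing over $j$, we get
\begin{equation}\label{eq:sum}
\cost(A,d)\ge\E\Bigl[\sum_jW_{v_j}\mathbf 1_{H_j}\Bigr].
\end{equation}

Next fix all the pairs, but none of the bits. This fixes the numbers $W_{v_j}$ and leaves the distribution of the bits unchanged. We obtain an algorithm for $F$ by simulating $A$. A leaf of $T_j$ outside $D_{v_j}$ has a known value. When $A$ first asks for a leaf of $D_{v_j}$, we read $Z_j$, which determines all the leaves of $T_j$.

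The simulation computes $F$ on every input, and it reads $Z_j$ exactly on $H_j$. So the conditional expectation of the sum in \eqref{eq:sum} is at least $\opt_F(W_{v_1},\dots,W_{v_m})$. This proves assertion 1.

For assertion 2, let $\delta_j$ be the probability that $A_0$ reads $Z_j$. By hypothesis, $\opt_F(W_{v_1},\dots,W_{v_m})=\sum_j\delta_jW_{v_j}$. By Lemma~\ref{lemm:charge}, the lower bound is therefore $\sum_j\delta_jC(v_j)$. This is the cost of the composed algorithm, because its decision to enter $T_j$ does not depend on the leaves of $T_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We may assume that the root is a gate. Let $v_1,\dots,v_m$ be the nodes of depth 2 together with the leaves of depth 1. Let $F$ be the tree of height at most 2 obtained by making these nodes leaves. Each $v_j$ is sorted, by Lemma~\ref{lemm:basic}.

Give each $v_j$ any cost $t(v_j)\in[\lo(v_j),\hi(v_j)]$. In $F$, the leaf $v_j$ has ratio $t(v_j)/\alpha(v_j)$, which lies in $I(v_j)$. A gate $v$ of depth 1 has ratio $\sum_ur(u)t(u)/\alpha(v)$, which lies in $I(v)$. By separation, the given order is greedy for $F$ with these costs.

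By Lemma~\ref{lemm:known}, $\SOLVE$ is thus optimal on $F$ for all these cost vectors. Now apply Theorem~\ref{theo:subst}. The composed algorithm is $\SOLVE$ on $T$.
\end{proof}

By assertion 4 of Lemma~\ref{lemm:basic}, Theorem~\ref{theo:main} covers the first three rows of Table~\ref{table:1}.

Another special case can be stated without intervals. Define the \emph{influence} of a leaf $x$ as $\mathrm{Var}(x)$ times the probability that flipping $x$ changes the root.

\begin{coro}
Suppose that the leaves can be listed in nondecreasing order of cost divided by influence so that the leaves of each subtree are consecutive. Then $\SOLVE$ in this order is optimal.
\end{coro}

\begin{proof}
For a child $u$ of a gate $v$, we have
\[
\frac{\alpha(u)}{\beta(v)}=\frac{\mathrm{Var}(u)}{\mathrm{Var}(v)}\prod_{u'}(1-\alpha(u')),
\]
where $u'$ runs over the siblings of $u$. Multiplying along a path shows that the weight of $x$ at the root is its influence divided by the variance of the root. So the root is sorted, and Lemma~\ref{lemm:basic} and Theorem~\ref{theo:main} apply.
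\end{proof}

\subsection{The size of the class}

We identify the IDs on a tree with $n$ leaves with the points of $(0,1)^n$. The next proof uses a monotonicity property of the kind studied for IIDs in \cite{SN15}.

\begin{lemm}\label{lemm:flat}
For every tree, all positive costs and every $q\in(0,1)$, there is exactly one ID for which the root is flat and has value 1 with probability $q$. It depends continuously on $q$ and the costs.
\end{lemm}

\begin{proof}
We prove this for the subtree of each node $v$, by induction. Write $C_v(q)$ for $C(v)$ under the ID in question. We show at the same time that $C_v(q)/q$ is strictly decreasing and $C_v(q)/(1-q)$ is strictly increasing. For a leaf this is clear. By duality it suffices to treat an OR-gate $v$, with children $u_1,\dots,u_k$.

Let $q_j$ be the probability that $u_j$ has value 1. By Lemma~\ref{lemm:basic}, $v$ is flat if and only if the children are flat and the numbers $C_{u_j}(q_j)/q_j$ have a common value $\rho$. As $q_j$ runs from 0 to 1, the $j$th number decreases continuously from $\infty$ to a finite limit $\rho_j$.

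Hence each $\rho>\max_j\rho_j$ determines the $q_j$, and they are continuous and strictly decreasing in $\rho$. The probability $q=1-\prod_j(1-q_j)$ then decreases from 1 to 0. This gives existence and uniqueness, and it shows that $C_v(q)/q=\rho$ is strictly decreasing in $q$. By \eqref{eq:rec},
\[
\frac{C_v(q)}{1-q}=\sum_j\frac{C_{u_j}(q_j)}{1-q_j}\prod_{i>j}\frac1{1-q_i},
\]
which is strictly increasing in $q$.

Each equation that we solved is jointly continuous in the unknown and the parameters, and strictly monotone in the unknown. Its solution therefore depends continuously on the parameters.
\end{proof}

\begin{theo}\label{theo:open}
Fix an AND-OR tree, positive costs and an order. For every $q\in(0,1)$, the set of separated IDs has an interior point at which the root has value 1 with probability $q$. Every ID with a flat root is a limit of interior points of this set.
\end{theo}

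\begin{proof}
Choose positive numbers $\lambda(x)$ that increase strictly from left to right. Apply Lemma~\ref{lemm:flat} with the costs $c(x)/\lambda(x)$. Under the resulting ID, the prices at the root for the original costs are proportional to $\lambda(x)$, so they increase strictly.

Prices are continuous functions of the ID. Hence the root is sorted throughout a neighborhood, and all IDs there are separated. As $\lambda$ tends to the constant 1, the ID that we constructed tends to the unique flat ID with root probability $q$.
\end{proof}

\subsection{How far the condition is necessary}

\begin{theo}\label{theo:converse}
Take a greedy order. Suppose that siblings of depth 1 have equal ratios, and that siblings of depth 2 have equal ratios. Then the following are equivalent.
\begin{enumerate}
\item The root is flat.
\item The ID is separated.
\item Some depth-first algorithm is optimal.
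\end{enumerate}
\end{theo}

\begin{proof}
We already know that 1 implies 2 and that 2 implies 3. Assume 3, and suppose that the root is not flat. Choose a gate $v$ of least depth whose children do not all have the same ratio. Its depth is at least 2. By duality we may assume that $v$ is an OR-gate.

Each proper ancestor of $v$ has children of equal ratio. So we may choose a greedy order in which the path to $v$ always takes the leftmost child. By Lemma~\ref{lemm:known}, $\SOLVE$ for this order is optimal.

Let $q=\beta(v)$ be the probability that $v$ has value 1. Let $g$ be the parent of $v$. It is an AND-gate, and its own parent is an OR-gate. Let $K$ be the expected cost of $\SOLVE$ on the conjunction of the other children of $g$, and let $P$ be the probability that they all have value 1. Then
\[
\rho(g)=\frac{C(v)+qK}{qP}=\frac{C(v)/q+K}{P}.
\]
By \eqref{eq:rec}, $C(v)/q$ is an average, with positive coefficients, of the ratios of the children of $v$. So the last child $u$ of $v$ satisfies $\rho(u)>C(v)/q$.

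With positive probability, $\SOLVE$ begins by finding value 0 at all the children of $v$ other than $u$. In the tree that remains, $\rho(u)$ takes the place of $C(v)/q$ in the displayed formula. The ratio of $g$ now exceeds that of its next sibling, with which it was tied. By \eqref{eq:swap}, evaluating that sibling before the rest of $g$ is strictly cheaper. This contradicts optimality.
\end{proof}

\begin{coro}\label{coro:boundary}
Let $T$ be balanced, of height at least 3, with unit costs. Suppose that all the lowest gates carry the same list of leaf probabilities. Then a depth-first algorithm is optimal if and only if the distribution is an IID.
\end{coro}

\begin{proof}
Sibling gates have identical subtrees, so Theorem~\ref{theo:converse} applies. The root is flat exactly when the list is constant.
\end{proof}

Without an assumption such as the ties in Theorem~\ref{theo:converse}, an exact test is intractable.

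\begin{theo}\label{theo:hard}
Given an AND-OR tree of height 3, with positive rational costs and rational probabilities in $(0,1)$ written in binary, it is coNP-hard to decide whether some depth-first algorithm is optimal.
\end{theo}

\begin{proof}
The problem Subset Product asks, for integers $a_1,\dots,a_k,N\ge2$, whether some subfamily of the $a_i$ has product $N$. It is NP-complete \cite[problem SP14]{GJ79}. We construct an instance that has an optimal depth-first algorithm exactly when the answer is no.

\medskip
\emph{Step 1: the instance.} The root is the OR of $S_0,\dots,S_k$, where
\[
S_i=y_i\wedge G_i,\qquad G_i=x_i\vee x_i'.
\]
Each of $x_i,x_i'$ has value 0 with probability $p_i$, where $p_0=N^{-2}$ and $p_i=1/a_i$ for $i\ge1$. Put $q_i=1-p_i$, and
\[
\gamma=\frac1{4N^5},\qquad L=\frac{2N^{-3}-2N^{-4}+\gamma}{1-p_0}.
\]
Since $\gamma\le(N-1)^2/N^4$, we have $0<L\le p_0$. Put
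\[
(\tau_i^-,\tau_i,\tau_i^+)=
\begin{cases}
(0,\ L,\ L+1)&(i=0),\\
(L,\ L+1,\ L+1+\prod_ja_j^2)&(i\ge1).
\end{cases}
\]
Define signed auxiliary costs by
\begin{gather*}
e(y_i)=\frac{q_i}{p_i^2}\bigl((\tau_i-\tau_i^-)-p_i(\tau_i^+-\tau_i)\bigr),\\
e(x_i)=q_i(\tau_i^--e(y_i)),\qquad e(x_i')=q_i(\tau_i^+-e(y_i)).
\end{gather*}
Then $e(y_i)\le0$ and $e(x_i)<e(x_i')$. Let $\|e\|$ be the sum of the absolute values of these numbers. Each $y_i$ has value 0 with probability
\[
\eta=\frac{\gamma}{2(k+1)(1+\|e\|)}.
\]

Let $w$ denote the weights at the root. Let $M$ be the product of the denominators of all the leaf probabilities and all the weights. The actual costs are
\[
c=w+\varepsilon e,\qquad \varepsilon=\frac1{M(1+\|e\|)}.
\]
They are positive, since every weight is at least $1/M$. All these numbers can be computed in polynomial time.

\medskip
\emph{Step 2: the form of an optimal algorithm.} For the costs $w$, every price at the root is 1. A correct algorithm always distinguishes the two assignments of the root's pair. So by \eqref{eq:charge} its expected $w$-cost is at least 1. Call it \emph{tight} if equality holds, as it does for $\SOLVE$.

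Expected $w$-costs are multiples of $1/M$, and the expected $e$-costs of two algorithms differ by at most $\|e\|$. Hence the optimal algorithms for $c$ are exactly the tight algorithms of least expected $e$-cost.

By Lemma~\ref{lemm:key}, an algorithm is tight if and only if, at each probe, its history is neutral at all side nodes. The construction of the pairs gives the following description of neutrality.
\begin{itemize}
\item At $x_i$ or $x_i'$: the leaf is unprobed or has value 0.
\item At $y_i$: the leaf is unprobed or has value 1.
\item At $G_i$: the gate is untouched or a 1 has been seen in it.
\item At $S_i$: no 1 has been seen in it, or its value is known to be 0.
\end{itemize}
For the third item, note that $X^0_{G_i}=(0,0)$, and that $X^1_{G_i}=(1,1)$ with positive probability. For the last, note that $X^0_{S_i}\le X^1_{S_i}$, and that every satisfying assignment of $S_i$ is paired with the all-zero assignment with positive probability.

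It follows that the tight algorithms are those that perform the following \emph{blocks} on undetermined subtrees $S_i$, one block after another, until the root is determined.
\begin{itemize}
\item A \emph{whole block}, on an untouched $S_i$: probe $y_i$, and evaluate $G_i$ if $y_i=1$.
\item A \emph{half block}: probe one of $x_i,x_i'$, and probe $y_i$ if the answer is 1.
\end{itemize}

\medskip
\emph{Step 3: the auxiliary cost.} Consider an algorithm of this form for the OR of the $S_i$ with $i\in K$, where $\emptyset\ne K\subseteq\{0,\dots,k\}$. Let $\Phi$ be its expected $e$-cost given that every $y_i$ is 1. The unconditional expected $e$-cost differs from $\Phi$ by at most $(k+1)\eta\|e\|<\gamma/2$.

When every $y_i$ is 1, a block either \emph{succeeds}, showing that the root is 1, or fails in just one way. So the algorithm follows a fixed list of blocks, whose successes are independent. Each $S_i$ with $i\in K$ contributes either one whole block or two half blocks. In the second case we call $S_i$ \emph{split}.

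The half blocks of $x_i$ and $x_i'$ succeed with probability $q_i$, and their expected $e$-costs are $q_i\tau_i^-$ and $q_i\tau_i^+$. A whole block succeeds with probability $1-p_i^2$. Its expected $e$-cost is
\[
e(y_i)+e(x_i)+p_ie(x_i')=(1-p_i^2)\tau_i
\]
if it takes $x_i$ before $x_i'$, and is larger otherwise. Label these three kinds of blocks $\tau_i^-$, $\tau_i^+$ and $\tau_i$, respectively.

Thus $\Phi$ is at least the expected label of the first successful block, counted as 0 if there is none. This in turn is at least the expected least label of a successful block. Both bounds are attained if the list is sorted by label and the whole blocks take $x_i$ first. The last expectation equals
\[
\int_0^{\tau_1^+}\Pr[\text{no block with label at most }t\text{ succeeds}]\,dt
\;-\;\tau_1^+\prod_{i\in K}p_i^2 .
\]

Let $m$ be the product of the $a_i$ over the split $S_i$ with $i\ge1$. Let $\mu\ge1$ be the product of $a_i^2$ over the $i\ge1$ outside $K$. The integral equals
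\[
\begin{array}{ll}
L+1/m+\mu m&\text{if }0\notin K,\\
L+p_0^2(1/m+\mu m)&\text{if }0\in K\text{ and }S_0\text{ is not split},\\
p_0L+p_0/m+p_0^2\mu m&\text{if }S_0\text{ is split}.
\end{array}
\]
Let $\Phi_K$ be the least value of $\Phi$ when nothing is split, and put $R=(\mu-1)(m-1)\ge0$. For a given set of split subtrees, the least value of $\Phi-\Phi_K$ in the three cases is
\begin{equation}\label{eq:excess}
\frac{(m-1)^2}m+R,\qquad
p_0^2\Bigl(\frac{(m-1)^2}m+R\Bigr),\qquad
\frac{(m-N)^2}{mN^4}-\gamma+p_0^2R .
\end{equation}

\medskip
\emph{Step 4: conclusion.} Suppose that no subfamily has product $N$, and that some subtree is split. In the first two cases of \eqref{eq:excess} we have $m\ge2$. In the third we have $m\ne N$, so $(m-N)^2/m\ge1/(2N)$. In every case $\Phi\ge\Phi_K+\gamma$.

If an optimal algorithm ever performs a half block, take a history at which it does so for the first time. All subtrees touched so far have value 0. Let $K$ index the others. From this history on, use instead the algorithm with whole blocks that attains $\Phi_K$. The new algorithm is tight and has smaller expected $e$-cost, a contradiction. Hence every optimal algorithm uses only whole blocks and is depth-first.

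Suppose now that a subfamily has product $N$, and take $K=\{0,\dots,k\}$, so that $R=0$. Split $S_0$ and the subtrees of this subfamily. Perform the blocks in order of their labels, skipping subtrees that are already determined. By \eqref{eq:excess}, this gives a tight algorithm with $\Phi=\Phi_K-\gamma$.

On the other hand, in the list of a tight depth-first algorithm, the two half blocks of a split $S_i$ are consecutive. Replacing them by a whole block, with $x_i,x_i'$ in the same order, changes $\Phi$ by a positive multiple of $p_i^2e(y_i)\le0$. So such an algorithm has $\Phi\ge\Phi_K$. Since conditioning changes each expected $e$-cost by less than $\gamma/2$, no depth-first algorithm is optimal.
\end{proof}

\section{Concluding remarks}\label{section:remarks}

\subsection{Why height 2 needs no condition}

Cut a tree at depth 2, as in the proof of Theorem~\ref{theo:main}. Suppose that the order is greedy and that the subtrees below the cut are sorted. Let $W$ be the vector of their random costs. Our results give
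\[
\E[\opt_F(W)]\ \le\ \min_A\cost(A,d)\ \le\ \opt_F(\E[W])=\cost(\SOLVE,d).
\]
The function $\opt_F$ is a minimum of linear functions, so the two ends are the two sides of Jensen's inequality. At height 2, and in Tarsi's setting, $W$ is constant and there is no gap. From height 3 on, $W$ may vary. Separation keeps it within a region on which $\opt_F$ is linear.

\subsection{Summary and future directions}

Let $T$ be a balanced tree of height at least 3 with unit costs, for instance a complete binary tree. Let $\mathcal D$ be the set of IDs that are separated for some order. We have shown the following.
\begin{enumerate}
\item Every $d\in\mathcal D$ has an optimal algorithm that is depth-first and directional (Theorem~\ref{theo:main}).
\item Every IID belongs to $\mathcal D$ and is a limit of interior points of $\mathcal D$ (Theorem~\ref{theo:open}).
\item Every IID is also a limit of IDs with no optimal depth-first algorithm (Corollary~\ref{coro:boundary}). So no class with property 1 contains a neighborhood of an IID.
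\end{enumerate}

Two questions remain. The proof of Theorem~\ref{theo:hard} uses unequal costs and a root with many children. Is recognition still hard on complete binary trees with unit costs? Also, only the children of the root receive the narrower, averaged intervals. How much can the intervals of deeper nodes be narrowed while Theorem~\ref{theo:main} remains true?

\end{document}
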